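\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Pl}{P_{\mathrm{loss}}}
\newcommand{\Fb}{\overline F}
\newcommand{\Fe}{\overline F_e}
\newcommand{\one}{\mathbf 1}

\title{\bf Insensitive bounds on the loss probability\\ for an M/G/c/N queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss probability of an M/G/c/N queue with offered load $\rho<c$ is compared with the stationary probability that the corresponding infinite-buffer queue holds at least $N$ customers. The service time is only assumed to be positive with a finite mean. The ratio of the two probabilities is at most one. We prove that its infimum over all service distributions and all $N\ge c$ equals the distance from $\rho$ to the nearest positive integer, up to factors depending only on $c$. Hence the infinite-buffer tail gives the loss probability within a factor independent of the service distribution and of the buffer size if and only if $\rho$ is not an integer. The proof goes through a multi-server queue with vacations. It also shows that for $1/3\le\rho<c$, integer or not, the loss probability is within a factor depending only on $c$ of an exit probability for a Poisson process minus $c$ independent renewal processes.
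\end{abstract}

\section{Introduction}

Finite buffers are often dimensioned from the queue length distribution of the same system with unlimited room. For one server and Poisson arrivals, this practice rests on an identity. If the load $\rho$ is smaller than one and $Q$ is the stationary number of customers in the infinite-buffer queue, then the loss probability at capacity $N$ is
\begin{equation}\label{single}
 \Pl(N)=\frac{(1-\rho)P(Q\ge N)}{1-\rho P(Q\ge N)}.
\end{equation}
Liu and Zhao \cite{LZ} used this relation, for the M/G/1/N queue with vacations, to obtain exact geometric, non-geometric and polynomial decay rates. The relation is insensitive: whatever the service distribution and the capacity, the ratio $\Pl(N)/P(Q\ge N)$ lies between $1-\rho$ and $1$. This paper determines how much of that insensitivity survives when there are several servers.

The model is the M/G/c/N queue. Customers arrive in a Poisson process of rate $\lambda$ to $c$ identical servers. Their service times are independent copies of a variable $S>0$ with distribution $F$ and finite mean. The system holds at most $N\ge c$ customers, including those in service, and $\Pl(N)$ is the stationary probability that an arrival finds it full. The offered load is $\rho=\lambda E[S]$, and we assume throughout that $0<\rho<c$. We write $Q$ for the stationary number of customers in the M/G/c/$\infty$ queue with the same input, and put
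\[
 \Delta(\rho)=\min_{1\le j\le c}|\rho-j|,
\]
the distance from $\rho$ to the nearest positive integer.

For $c\ge2$, formula \eqref{single} with $\rho/c$ in place of $\rho$ is exact for exponential service. Formulas of this type were proposed and examined as approximations for general service in \cite{MT,SMY,Tijms}. Large-buffer asymptotics are known under Markovian assumptions, see e.g.\ \cite{Abr,MSY}. The inequality $\Pl(N)\le P(Q\ge N)$ is a standard sample path comparison. In the other direction, the distribution-free bound $\Pl(N)\ge 1-c/\rho$ (see \cite{Hey}) is empty for a stable queue. To our knowledge, no positive lower bound on $\Pl(N)/P(Q\ge N)$ valid for all service distributions has been given for $c\ge2$. For the infinite-buffer queue, integer loads are known to be the points where heavy-tailed delay asymptotics change form \cite{BM,FK,SV}. Gamarnik and Goldberg \cite{GG} bounded the tail of $Q$ from above by a system whose servers never idle; see also \cite{LG}. That system is a queue with vacations, and it is our main tool.

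Our contributions are the following. (1) There is a constant $\kappa_c>0$, depending only on $c$, such that for all $\rho<c$, all $F$ and all $N\ge c$,
\begin{equation}\label{main}
 \kappa_c\,\Delta(\rho)\,P(Q\ge N)\le \Pl(N)\le P(Q\ge N).
\end{equation}
(2) The factor $\Delta(\rho)$ is of the best possible order, already for mixtures of two exponential distributions. In particular, no insensitive lower bound exists at an integer load. These two results form Theorem~\ref{t:main}. (3) For $1/3\le\rho<c$, including integer loads, $\Pl(N)$ is within a factor depending only on $c$ of a two-sided exit probability (Theorem~\ref{t:transfer}). (4) For $\rho<1/2$, the ratio $\Pl(N)/P(Q\ge N)$ is at least $(1-\rho)^c(1-2\rho)$, so it tends to one in light traffic, uniformly in $F$ and $N$ (Theorem~\ref{t:light}).

The role of the integers has a simple explanation. While $c-j$ servers are occupied by very long services, the queue drifts at a rate proportional to $\rho-j$. If this rate is near zero, the infinite queue stays above $N$ for a long time, whereas the finite queue loses few customers. The difficulty in proving \eqref{main} is that the load felt over a time $t$ is $\lambda E[\min(S,t)]$, which can stay near an integer over many time scales even when $\rho$ is far from every integer.

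Section~2 connects the queue with the vacation model. Section~3 compares loss and overflow in that model, and Section~4 carries the comparison over to the standard queue. Section~5 concludes, and the Appendix states the known results that we use.

\section{Connection with a queue with vacations}

We choose the time unit so that $E[S]=1$ and $\lambda=\rho$, and write $N=c+K$. The letters $\kappa$ and $C$ denote positive constants that \emph{depend only on $c$} and may change from line to line. Let $\Fb=1-F$, let
\[
 F_e(x)=\int_0^x\Fb(v)\,dv=E[\min(S,x)]
\]
be the equilibrium distribution, and let $\Fe=1-F_e$. The finite and infinite standard queues regenerate when empty, with finite mean cycles (see \cite[Chapter XII]{Asm} and Theorem~\ref{a:GG}(i)), and we use their stationary versions. Almost surely, no two services start at the same instant.

In the \emph{vacation model}, a server that ends a service or a vacation and finds nobody waiting takes a vacation with distribution $F$. The times at which server $i$ begins a service or a vacation are called its \emph{epochs}. They form a renewal process independent of the arrivals and of the other servers. For $r\in[0,\infty)^c$, let $P_r$ be the law under which the epochs of server $i$ are $r_i,\ r_i+S_{i1},\ r_i+S_{i1}+S_{i2},\dots$, where the $S_{il}$ are independent with distribution $F$. Let $D_i(t)$ and $A(t)$ count the epochs of server $i$ and the arrivals in $[0,t]$, and define the netput process
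\[
 Z(t)=A(t)-\sum_{i=1}^cD_i(t).
\]
It is nondecreasing in every $r_i$ and every $S_{il}$. Thus the symmetric functions
\[
 u_K(r)=P_r\Big(\sup_{t\ge0}Z(t)\ge K\Big),\qquad
 h_K(r)=P_r(Z\text{ reaches $K$ before it becomes negative})
\]
are nondecreasing in $r$. We set $h_0=1$.

Under $P$, the arrivals and the $c$ renewal processes are independent and stationary on the whole line. Then $Z$ is a two-sided right-continuous process with $Z(0)=0$, steps $\pm1$ and drift $\rho-c<0$. Let $-a_i$ and $R_i$ be the epochs of server $i$ on either side of time $0$. The pairs $(a_i,R_i)$ are independent, and both coordinates have distribution $F_e$. Given $(a,R)$, the netputs over $[0,t]$ and over $[-t,0]$, as processes in $t\ge0$, are independent with laws $P_R$ and $P_a$. Put
\[
 q_K=E[u_K(R)],\qquad \ell_K=E[h_K(R)].
\]
With unlimited room, the number waiting in the vacation model is $Z(t)-\inf_{s\le t}Z(s)$. By time reversal, it is at least $K$ with probability $q_K$.

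To interpret $\ell_K$, we use the \emph{stack discipline}. Waiting customers are taken last come first served, without preemption. An arrival that finds all $K$ waiting places occupied pushes out the oldest waiting customer, or is itself lost if $K=0$. Service times are drawn when services start. This changes neither the queue length process, nor the residual service times, nor the number of losses. A customer who has to wait is lost exactly when the number of later arrivals minus later service starts reaches $K$ before it becomes negative. Hence $\ell_K$ is the loss probability of the vacation model with $K$ waiting places. This is a form of the duality between reflection and absorption \cite{Sieg}.

Let $\tilde R$ be the vector of residual service times at time $0$ in the standard M/G/c/N queue, with $\tilde R_i=0$ for an idle server.

\begin{lemma}\label{l:basic}
For $N=c+K$ with $K\ge0$,
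\begin{equation}\label{rep}
 \Pl(N)=E[h_K(\tilde R);\text{ all servers are busy}],
\end{equation}
and
\begin{equation}\label{upper}
 \Pl(N)\le P(Q\ge N)\le q_K,\qquad \Pl(N)\le\ell_K .
\end{equation}
\end{lemma}

\begin{proof}
No server idles while a customer waits. So \eqref{rep} follows from the stack discipline and the fact that Poisson arrivals see time averages. The first two inequalities in \eqref{upper} follow from Theorem~\ref{a:GG}.

The last inequality is trivial for $K=0$. For $K\ge1$ we use the coupling of Sonderman \cite{Son}. Start the standard queue and the vacation model without customers, the latter with stationary epochs. Run both first come first served, with the same arrivals, and give the $l$th service the same length $S_l$ in both. Let $\alpha_l$ and $\sigma_l$ be the times of the $l$th admission and the $l$th service start, with value $0$ for $l\le0$. In both systems, $\alpha_l$ is the first arrival after $\max(\alpha_{l-1},\sigma_{l-K})$. In the standard queue, $\sigma_l$ is the larger of $\alpha_l$ and the $(l-c)$th smallest of the numbers $\sigma_i+S_i$, $i<l$, the latter being read as $0$ if $l\le c$. In the vacation model, $\sigma_l$ is at least this expression. By induction, every admission occurs no later in the standard queue. The mean number of its losses in $(0,t]$ is therefore at most $\rho t\ell_K$. Divide by $\rho t$ and let $t\to\infty$.
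\end{proof}

Consider the stationary process $M(s)=\sup_{t\ge s}Z(t)-Z(s)$. Call an epoch $s$ a \emph{ladder epoch} if $Z(s)<Z(t)$ for all $t<s$. Let $\Lambda_K$ be the intensity of ladder epochs with $M(s)\ge K$, and let $R^{(i)}$ be $R$ with its $i$th coordinate replaced by $0$.

\begin{lemma}\label{l:balance}
(i) For $K\ge0$, the intensity of epochs $s$ with $M(s)\ge K+1$ is
\begin{equation}\label{balance}
 \sum_{i=1}^cE[u_K(R^{(i)})]=\rho q_K .
\end{equation}
(ii) For $K\ge0$, $\Lambda_{K+1}\le\rho\ell_K$.

\noindent(iii) Take a Poisson process of rate $\lambda'$ and $j$ renewal processes, all independent. Suppose that the renewal processes have their first epochs at $0$ and a common interval distribution on $(0,\infty)$ with mean $\nu<j/\lambda'$. Then the netput is negative for all $t\ge0$ with probability at least $1-\lambda'\nu/j$.
\end{lemma}

\begin{proof}
(i) For $l\ge0$, the process $M$ moves from $l+1$ to $l$ exactly at the arrivals with $M(s)=l$. It moves from $l$ to $l+1$ exactly at the epochs with $M(s)=l+1$. These two intensities are equal by stationarity. Summing over $l\ge K$ shows that the intensity in question is $\rho q_K$. Each server has epochs at rate one and sees the other servers in equilibrium, which gives the left side of \eqref{balance}. Note that under $P_{R^{(i)}}$ the epoch at $0$ is counted in $Z$.

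(ii) Let $s$ be a ladder epoch with $M(s)\ge K+1$, and let $\tau$ be the first later time at which $Z$ equals $Z(s)+K+1$. Assign to $s$ the last arrival in $(s,\tau]$ that takes $Z$ from $Z(s)$ to $Z(s)+1$. This customer is lost under the stack discipline. Distinct ladder epochs have distinct levels, so the assignment is injective. It also commutes with time shifts, so the intensities are ordered.

(iii) By \eqref{balance} with $K=0$ and by monotonicity, $u_0(0,\dots,0)\le\rho/c$. Apply this with $j$ servers, after rescaling time.
\end{proof}

Part (iii) is a version of the ballot theorem \cite{Tak}. Finally, we attach a time scale to $F$. Define $\varepsilon$, $T$ and $n$ by
\begin{equation}\label{scale}
 \varepsilon=\frac1{400c^2},\qquad \Fe(T)=\varepsilon,\qquad n=\lceil T\rceil .
\end{equation}
Since $T\ge F_e(T)\ge1/2$, we have $T\le n\le2T$. The number $n$ depends on $F$ and can be arbitrarily large. In Section~3 we give up $n$ waiting places, and in Section~4 we recover them at the cost of a constant factor.

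\section{Bounds for the vacation model}

We treat the cases $\rho<1$ and $\rho>1$ separately.

\subsection{The case when $\rho<1$}

\begin{theorem}\label{t:small}
Suppose that $\rho<1$. Given the processes of the other servers and everything that happens later, an epoch of server $i$ is a ladder epoch with probability at least $1-\rho$. Consequently, $\ell_K\ge(1-\rho)q_K$ for all $K\ge0$.
\end{theorem}

\begin{proof}
An epoch of server $i$ at time $0$ is a ladder epoch if every interval $[-t,0]$ contains more epochs of server $i$ than arrivals. This event is independent of the conditioning, and has probability at least $1-\rho$ by Lemma~\ref{l:balance}(iii). Parts (i) and (ii) of that lemma now give $(1-\rho)\rho q_K\le\Lambda_{K+1}\le\rho\ell_K$.
\end{proof}

\subsection{The case when $\rho>1$}

In this subsection $\rho=m+\delta$, where $m\in\{1,\dots,c-1\}$ and $0<\delta<1$, and $k=c-m$.

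\begin{theorem}\label{t:vac}
For such $\rho$ and all $K\ge0$, we have $\ell_{(K-n)^+}\ge\kappa\,\delta(1-\delta)\,q_K$.
\end{theorem}

The proof needs two lemmas. The first shows that overflow often occurs in states where enough servers have had a recent epoch. The second shows that such states are often preceded by many ladder epochs.

The variables $y_i=\Fe(a_i)$ are independent and uniform on $(0,1)$, and $y_i\ge\varepsilon$ means that $a_i\le T$. Let $z$ be the $k$th smallest of them, and let $J=\#\{i:y_i\ge\varepsilon\}$. Define $\zeta_0\in(0,1)$ and $\zeta$ by
\[
 \frac{m\zeta_0}{1-\zeta_0}=\frac{2k+1}{2k}\,\delta,\qquad \zeta=\min(\zeta_0,\varepsilon).
\]
If $\zeta_0\le x<1$, then $\delta(1-x)/m\le 2kx/(2k+1)$, that is,
\begin{equation}\label{drift}
 1-\frac{\rho(1-x)}m\ge\frac{x}{2k+1}.
\end{equation}
Define the weight
\[
 \varphi(a)=\begin{cases}1,& z\ge\varepsilon,\\ z,&\zeta\le z<\varepsilon\text{ and }J=m,\\ 0,&\text{otherwise.}\end{cases}
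\]

\begin{lemma}\label{l:weights}
For all $K\ge0$, $\delta q_K\le C\,E[u_K(R)\varphi(a)]$.
\end{lemma}

\begin{proof}
Suppose that $g_i(y)\ge0$ and $\int_0^1g_i(y)\,dy_i=1$. The variable $u_K(R^{(i)})$ does not depend on $(a_i,R_i)$, and is at most $u_K(R)$. Therefore \eqref{balance} gives
\begin{equation}\label{spread}
 \rho q_K=\sum_iE[u_K(R^{(i)})g_i(y)]\le E\Big[u_K(R)\sum_ig_i(y)\Big].
\end{equation}
Let $z_i$ be the $k$th smallest of the $c-1$ numbers $y_j$, $j\ne i$, and let $\gamma=1+\frac{k}{k+1}\frac{\zeta}{1-\zeta}$. We take
\[
 g_i(y)=\begin{cases}
 \dfrac{\one\{y_i<\zeta\}}{k+1}+\gamma\one\{y_i\ge\zeta\},& z_i<\zeta,\\[3mm]
 (1-4cz_i)\dfrac{\one\{y_i>z_i\}}{1-z_i}+4cz_i\dfrac{\one\{y_i\ge\varepsilon\}}{1-\varepsilon},&\zeta\le z_i<\varepsilon,\\[3mm]
 \dfrac{\one\{y_i\ge\varepsilon\}}{1-\varepsilon},& z_i\ge\varepsilon.
 \end{cases}
\]
Each line is a probability density in $y_i$. If $g_i>0$, then the first line forces $z<\zeta$, the second forces $z=z_i\in[\zeta,\varepsilon)$, and the third forces $z\ge\varepsilon$. So at each $y$ only one line contributes to $\sum_ig_i$.

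(1) Let $z<\zeta$, so that $B=\#\{i:y_i<\zeta\}\ge k$. If $B=k$, only the $m$ indices with $y_i\ge\zeta$ contribute, and the sum is $m\gamma$. If $B>k$, the sum is $(c-B)\gamma+B/(k+1)\le(m-1)\gamma+1\le m\gamma$. Since $\zeta\le\zeta_0$,
\[
 m\gamma\le m+\frac{2k+1}{2k+2}\,\delta=\rho-\frac\delta{2k+2}.
\]

(2) Let $\zeta\le z<\varepsilon$. Exactly $m$ indices have $y_i>z$, so $J\le m$ and
\[
 \sum_ig_i=\frac{m(1-4cz)}{1-z}+\frac{4czJ}{1-\varepsilon}.
\]
The first term is at most $m(1-4cz)+2mz$, and $(m-1)/(1-\varepsilon)\le m-1/2$. Hence the sum is at most $m+2mz-2cz\le m$ if $J\le m-1$, and at most $m+5cz$ if $J=m$.

(3) If $z\ge\varepsilon$, the sum is at most $2c$.

In all cases $\sum_ig_i\le\rho-\delta/(2k+2)+5c\varphi(a)$. Inserting this into \eqref{spread} proves the lemma.
\end{proof}

\begin{lemma}\label{l:escape}
There is a time $t_1\le Cn$, not depending on $a$, such that for almost all $a$,
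\[
 e(a):=P_a\big(Z(t)\le-n\text{ for all }t\ge t_1\big)\ge\kappa(1-\delta)\varphi(a).
\]
\end{lemma}

\begin{proof}
Assume that $\varphi(a)>0$. After relabeling the servers, one of the following holds.
\begin{description}
\item[(I)] $a_1,\dots,a_{m+1}\le\max(T,2)$. We then put $j=m+1$.
\item[(II)] $a_1,\dots,a_m\le T$, and $d=a_{m+1}>\max(T,2)$ satisfies $\Fe(d)=z\in[\zeta_0,\varepsilon)$. We then put $j=m$.
\end{description}
In both cases
\begin{equation}\label{spare}
 \rho(1-\varepsilon)\le j-\frac{\varepsilon}{2c}.
\end{equation}
This follows from $\rho<j$ in case (I), and from \eqref{drift} with $x=\varepsilon$ in case (II).

\emph{Step 1.} We find an integer $L$ and a time $t_1\le Cn$ such that, with probability at least $\kappa$,
\begin{equation}\label{head}
 a_i+S_{i1}+\dots+S_{iL}\le t_1\quad(i\le j),\qquad A(t_1)\le jL-n .
\end{equation}
If $T<2$, take $L=n\le2$ and $t_1=2+2n$. It is enough that these service times are at most $2$ and that $A(t_1)=0$. This has probability at least $4^{-c}e^{-6c}$.

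If $T\ge2$, take $L=bn$, with an integer $b$ chosen below, and
\[
 t_1=T+(1-\varepsilon)L+2\sqrt{LT}\le4bn.
\]
The first $L$ service times of a server are all at most $T$ with probability at least $(1-1/T)^L\ge4^{-2b}$. Given this, they are independent, with mean at most $E[\min(S,T)]=1-\varepsilon$ and variance at most $T$. By Chebyshev's inequality, their sum is then at most $t_1-T$ with probability at least $3/4$. Also, $A(t_1)\le\rho t_1+2\sqrt{\rho t_1}$ with probability at least $3/4$. By \eqref{spare},
\[
 \rho t_1+2\sqrt{\rho t_1}+n\le jL-\frac{\varepsilon bn}{2c}+C\sqrt b\,n,
\]
with $C$ independent of $b$. The right side is at most $jL$ for some $b$ depending only on $c$. This proves \eqref{head}.

On the event \eqref{head}, postpone the $(L+1)$th epoch of each server $i\le j$ to time $t_1$. This gives $Z(t_1+t)\le-n+Z'(t)$ for $t\ge0$, where $Z'$ is a netput process independent of that event. In case (I), $Z'$ has $m+1$ servers with first epochs at $0$. In case (II), it has $m$ such servers and one more with first epoch at $d$. It remains to bound $P(\sup Z'\le0)$ from below. In case (I), Lemma~\ref{l:balance}(iii) gives $1-\rho/(m+1)=(1-\delta)/(m+1)$, as required.

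\emph{Step 2.} In case (II) we show that $P(\sup Z'\le0)\ge\kappa z$. Now let $A$, $D_i$ and $S_{il}$ refer to $Z'$. Put $\psi(t)=t-(t-d)^+/(2\rho)$, and represent the arrivals as
\[
 A(t)=A_1(\psi(t))+A_2((t-d)^+),
\]
where $A_1$ and $A_2$ are independent Poisson processes of rates $\rho$ and $1/2$. For $i\le m$, let $\hat D_i$ be the counting process obtained from $D_i$ by replacing each $S_{il}$ with $\min(S_{il},d)$, which has mean $1-z$. Consider the events
\begin{align*}
 \mathcal E_1&:\quad A_1(s)\le\textstyle\sum_{i\le m}\hat D_i(s)\ \text{ for all }s\ge0,\\
 \mathcal E_2&:\quad A_1(s)\le2\rho s\ \text{ for all }s\ge0,\\
 \mathcal E_3&:\quad S_{il}\le d\ \text{ for all }i\le m\text{ and }l\le4\rho d,\\
 \mathcal E_4&:\quad \textstyle\sum_{l\le p}(S_{il}-d)^+\le p/(8\rho^2)\ \text{ for all }i\le m\text{ and }p\ge1,\\
 \mathcal E_5&:\quad A_2(s)\le D_{m+1}(d+s)\ \text{ for all }s\ge0.
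\end{align*}
Lemma~\ref{l:balance}(iii) and \eqref{drift} give $P(\mathcal E_1)\ge z/(2k+1)$ and $P(\mathcal E_5)\ge1/2$. Since $E[(S-d)^+]=z$, Theorem~\ref{a:max} gives $P(\mathcal E_4)\ge(1-8\rho^2z)^m\ge2^{-m}$, and it also gives $P(\mathcal E_2)\ge1/2$. Since $d>2$, we have $P(\mathcal E_3)\ge(1-1/d)^{4\rho dm}\ge4^{-4c^2}$.

Each of the first four events is preserved when service times are shortened or interarrival times of $A_1$ are lengthened. The fifth is independent of them. By Harris's inequality (Theorem~\ref{a:harris}), all five occur with probability at least $\kappa z$.

Suppose that they do. Fix $t\ge0$, and put $s=\psi(t)$ and $p=A_1(s)\le2\rho t$. For $i\le m$, the sum $\sum_{l\le p}(S_{il}-d)^+$ is zero if $t\le2d$. If $t>2d$, it is at most $t/(4\rho)\le(t-d)/(2\rho)=t-s$. In either case $D_i(t)\ge\min(\hat D_i(s),p)$, and $\mathcal E_1$ yields $\sum_{i\le m}D_i(t)\ge p$. Together with $\mathcal E_5$, this gives $Z'(t)\le0$.
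\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:vac}]
Since $\ell_0=1$, we may assume that $K>n$. Let $\mathcal E$ be the event that $M(0)\ge K$ and that the netput over $[-t,0]$ is at most $-n$ for all $t\ge t_1$. By the conditional independence of past and future, and by the two lemmas,
\[
 P(\mathcal E)=E[u_K(R)e(a)]\ge\kappa\,\delta(1-\delta)q_K .
\]
On $\mathcal E$ we have $Z(s)\ge n$ for $s<-t_1$, while $Z(0)=0$. So the first visits of $Z$ to the levels $n-1,\dots,0$ are $n$ ladder epochs in $[-t_1,0]$, and $M\ge K-n+1$ at each of them. By Lemma~\ref{l:balance}(ii),
\[
 nP(\mathcal E)\le t_1\Lambda_{K-n+1}\le Cn\,\ell_{K-n}. \qedhere
\]
\end{proof}

\section{Bounds for the standard M/G/c/N queue}

In the standard queue, idle periods make the residual service times dependent. We compare them with independent equilibrium residuals. When $\rho\ge1/3$, it is enough to do so up to a shift of order $n$. In light traffic, we compare densities.

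\subsection{The case when $\rho\ge1/3$}

\begin{lemma}\label{l:product}
Suppose that $1/3\le\rho<c$, and put $H=18cn$. For every bounded symmetric function $f\ge0$ on $[0,\infty)^c$ that is nondecreasing in each coordinate,
\[
 E[f(\tilde R)]\ge\kappa\,E\big[f\big((R_1-H)^+,\dots,(R_c-H)^+\big)\big].
\]
\end{lemma}

\begin{proof}
We work with the history of the stationary finite queue, in which the length of each service is revealed when it starts. Call a service \emph{large} if its length exceeds $2n$.

\emph{Step 1.} Let $I=(t-18n,t]$ with $t\le0$, and let $\sigma\le t-18n$ be a stopping time. Suppose that at time $\sigma$ fewer than $c$ servers are \emph{held}, meaning that they are occupied by designated services lasting beyond time $0$. Suppose also that no unheld server has a large service in progress at time $\sigma$. We allow $\sigma=-\infty$, with no server held. Call a service start \emph{clean} if at that instant no other unheld server has a large service in progress. We claim that, given the history at $\sigma$,
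\begin{equation}\label{clean}
 E[\text{number of clean starts in }I]\ge n/2 .
\end{equation}

Wald's identity, applied to the variables $\min(S,2n)$, shows that a server starts on average at most $4n/F_e(2n)\le8n$ services in an interval of length $2n$. Cut $(-\infty,t]$ into such intervals. The mean number of large services that start after $\sigma$ and overlap $I$ is then at most
\[
 8cn\Big(11\,\Fb(2n)+\sum_{i\ge2}\Fb(2in)\Big)\le 88c\,\Fe(n)+4c\,\Fe(2n)\le92c\varepsilon<\frac14 .
\]
If there is no such service, all starts in $I$ are clean.

Next, fix an unheld server. Let $X_1$ be the total length of the first $n$ services that it starts after time $t-18n$. Let $X_2$ be its idle time between $t-18n$ and the $n$th subsequent start in the whole system. Every arrival during this idle time causes a start, so $\rho E[X_2]\le n$. Hence $E[X_1+X_2]\le4n$. If no large unheld service overlaps $I$ and fewer than $n$ services start in $I$, then $18n\le2n+X_1+X_2$. This inequality has probability at most $1/4$. So with probability at least $1/2$ there are at least $n$ clean starts in $I$, which proves \eqref{clean}.

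\emph{Step 2.} Let $1\le j\le c$, and let $I_1,\dots,I_j$ be disjoint intervals of the above form. Let $g(s_1,\dots,s_j)\ge0$ vanish unless each $s_i$ exceeds the distance from the left end of $I_i$ to $0$. Write $S(v)$ for the length of the service starting at time $v$. Then
\begin{equation}\label{tuples}
 E\sum_{v_1\in I_1,\dots,v_j\in I_j}g\big(S(v_1),\dots,S(v_j)\big)\ge\Big(\frac n2\Big)^j\int g\,dF^{\otimes j},
\end{equation}
where the sum is over service starts. To see this, number the intervals chronologically. Keep only the tuples in which each $v_i$ is clean when the services started at $v_1,\dots,v_{i-1}$ are the designated ones. Condition on the history at $v_{j-1}$. Whether a start is clean is known before its length is drawn. So, by \eqref{clean}, the sum over $v_j$ has conditional mean at least
\[
 \frac n2\int g\big(S(v_1),\dots,S(v_{j-1}),s\big)F(ds).
\]
Repeat this for $v_{j-1},\dots,v_1$, with $\sigma=-\infty$ at the last step.

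\emph{Step 3.} For $l\ge0$, divide the block $(-(l+1)H,-lH]$ into $c$ intervals of length $18n$. Given $l_1,\dots,l_j\ge0$, let $I_i$ be the $i$th interval of block $l_i$. These intervals are disjoint. A service of length $s_i$ started in $I_i$ has residual at least $x_i=s_i-(l_i+1)H$ at time $0$. Apply \eqref{tuples} to
\[
 g=f(x_1,\dots,x_j,0,\dots,0)\,\one\{x_1,\dots,x_j>0\},
\]
and sum over $l_1,\dots,l_j$. Each ordered $j$-tuple of services in progress at time $0$ is counted at most once, and contributes at most $f(\tilde R)$. Therefore
\[
 c!\,E[f(\tilde R)]\ge\Big(\frac n{2H}\Big)^j\int f(x_1,\dots,x_j,0,\dots,0)\,\mu(dx_1)\cdots\mu(dx_j),
\]
where $\mu$ is the measure on $(0,\infty)$ with
\[
 \mu(x,\infty)=H\sum_{l\ge0}\Fb\big(x+(l+1)H\big)\ge\Fe(x+H).
\]
Since $f$ is nonnegative and nondecreasing, the integral is at least
\[
 E\big[f(R_1-H,\dots,R_j-H,0,\dots,0);\ R_1,\dots,R_j>H\big].
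\]
For $j=0$ we have $E[f(\tilde R)]\ge f(0)$. As $2H/n=36c$, summing over the possible sets $\{i:R_i>H\}$ proves the lemma, with $1/\kappa=c!\,(1+36c)^c$.
\end{proof}

\begin{theorem}\label{t:transfer}
Suppose that $1/3\le\rho<c$. Then $\Pl(c+K)\ge\kappa\,\ell_{(K-n)^+}$ for all $K\ge0$. In particular,
\[
 \kappa\,\ell_K\le\Pl(c+K)\le\ell_K .
\]
\end{theorem}

\begin{proof}
Put $b=12(c+1)$ and $t_0=bn$, and define
\[
 f(r)=P_r\big(\text{for some }\tau\ge t_0,\ Z\ge n\text{ on }[t_0,\tau]\text{ and }Z(\tau)\ge K+n\big).
\]
This function is symmetric and nondecreasing.

\emph{Step 1.} In the standard queue, let server $i$ use the service times $S_{i1},S_{i2},\dots$ after time $0$. Let $\Xi(t)$ be the number of arrivals minus the number of service starts in $(0,t]$. Idling only delays starts, so $\Xi\ge Z$, where $Z$ is built from $r=\tilde R$ and the same arrivals and service times. Suppose that the event defining $f$ occurs. For $l=1,\dots,n$, consider the last arrival in $(0,t_0]$ that takes $\Xi$ from $l-1$ to $l$. After it, $\Xi$ reaches $l+K$ before it falls below $l$, so this customer is lost under the stack discipline. Hence $\rho t_0\Pl(c+K)\ge nE[f(\tilde R)]$. With $R_i^0=(R_i-H)^+$, Lemma~\ref{l:product} gives
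\begin{equation}\label{count}
 \Pl(c+K)\ge\kappa\,E[f(R^0)].
\end{equation}

\emph{Step 2.} Put $n_1=2n+2b$ and $R_i'=R_i^0+S_{i1}+\dots+S_{in_1}-t_0$. We claim that
\begin{equation}\label{grow}
 P(R_i'>x)\ge\kappa\,\Fe(x),\qquad x\ge0 .
\end{equation}
Let $B=t_0+H\le Cn$. We first show that
\begin{equation}\label{first}
 P\big(R_i^0+S_{i1}+\dots+S_{i,n+2b}>t_0\big)\ge\kappa .
\end{equation}
This is clear if $P(R_i^0>t_0)=\Fe(B)\ge\varepsilon/2$. Otherwise $\int_T^B\Fb(v)\,dv>\varepsilon/2$, so $\Fb(T)\ge\pi:=\varepsilon/(2B)$. Since $2bT\ge t_0$, it is enough that $2b$ of the $n+2b$ service times exceed $T$. This has probability at least
\[
 \binom{n+2b}{2b}\pi^{2b}(1-\pi)^n\ge\frac12\Big(\frac{n\pi}{2b}\Big)^{2b}\ge\kappa .
\]
This proves \eqref{first}. Independently, one of the remaining $n$ service times exceeds $x$ with probability at least $\frac12\min(1,n\Fb(x))$. Thus
\[
 P(R_i'>x)\ge\kappa\min\big(1,B\Fb(x)\big)\ge\kappa\big(\Fe(x)-\Fe(x+B)\big).
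\]
Also $R_i'\ge R_i-B$, so $P(R_i'>x)\ge\Fe(x+B)$. The two bounds together give \eqref{grow}.

\emph{Step 3.} Start $Z$ from $R^0$. If all $R_i'$ are positive, then
\[
 Z(t_0+t)\ge A(t_0)-cn_1+Z'(t),\qquad t\ge0,
\]
where, given $R'$ and $A(t_0)$, the process $Z'$ has law $P_{R'}$. The event defining $f$ therefore occurs if $A(t_0)\ge cn_1+2n$ and $Z'$ reaches $(K-n)^+$ before it becomes negative. Since $\rho t_0\ge1$ and $cn_1+2n\le\rho t_0/2+2bc$, the first condition has probability at least $\kappa$. The $R_i'$ are independent and $h_{(K-n)^+}$ is nondecreasing, so we can apply \eqref{grow} to one coordinate at a time. This gives
\[
 E[f(R^0)]\ge\kappa\,E\big[h_{(K-n)^+}(R');\ R_1',\dots,R_c'>0\big]\ge\kappa\,\ell_{(K-n)^+}.
\]
With \eqref{count}, this proves the first assertion. The second follows from $\ell_{(K-n)^+}\ge\ell_K$ and \eqref{upper}.
\end{proof}

\subsection{The case when $\rho<1/2$}

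\begin{theorem}\label{t:light}
Suppose that $\rho<1/2$. Then, for all $N\ge c$,
\[
 \Pl(N)\ge(1-\rho)^c(1-2\rho)\,P(Q\ge N).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{t:small}, it suffices to prove that
\begin{equation}\label{two}
 \Pl(c+K)\ge\frac{\rho^c(1-\rho)^c}{c!}\,\ell_K,\qquad
 P(Q\ge c+K)\le\frac{\rho^c(1-\rho)}{c!\,(1-2\rho)}\,q_K .
\end{equation}

\emph{Step 1.} Attach the service times to the customers, so that the input is a marked Poisson process. Let $V(t)$ be the stationary workload of a single-server queue with this input and unlimited room. Add $c$ customers, at distinct times $-t_1,\dots,-t_c<0$, to the input of the M/G/c/N queue. Until the last of them arrives, they occupy at most $c-1$ servers. So up to that time, the work of the original customers is processed at rate at least one whenever it is present, and it is bounded by $V$.

It follows that all added customers start service on arrival if $V(-t_i)=0$ for every $i$. By Theorem~\ref{a:harris}, this has probability at least $(1-\rho)^c$. Now apply \eqref{rep} and the Mecke formula (Theorem~\ref{a:mecke}) to the ordered $c$-tuples of customers who started on arrival and are in service at time $0$. We obtain
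\[
 c!\,\Pl(c+K)\ge\rho^c(1-\rho)^c\int h_K(s-t)\prod_{i=1}^c\one\{0<t_i<s_i\}\,dt_i\,F(ds_i)=\rho^c(1-\rho)^c\ell_K .
\]

\emph{Step 2.} Consider now the infinite queue. For $1\le j\le c$ and $p\ge0$, let $\mu_{j,p}$ be the mean measure of the residual times of ordered $j$-tuples of distinct services in progress at time $0$, on the event that at most $p$ services have started since the system was last empty. Let $\beta_0=1$, and let $\beta_1,\dots,\beta_c$ solve $\beta_j=\rho\beta_{j-1}+\rho\beta_c$. The solution is positive, and
\[
 \beta_c=\frac{\rho^c}{1-\rho-\dots-\rho^c}\le\frac{\rho^c(1-\rho)}{1-2\rho}.
\]
We prove by induction on $p$ that $\mu_{j,p}\le\beta_jF_e^{\otimes j}$ for all $j$. For $p=0$ the measures vanish.

Assume the bounds for $p$, and consider the starts that are among the first $p+1$ since the system was empty. Let $\Gamma$ be the mean measure, per unit time, of the residuals of ordered $(j-1)$-tuples of other services in progress at these starts. Customers who start on arrival contribute at most $\rho\beta_{j-1}F_e^{\otimes(j-1)}$ to $\Gamma$.

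Serve the delayed customers last come first served. The relevant ones arrived when all servers were busy and at most $p$ services had started. With the servers labeled at random, the residuals seen by such arrivals have mean measure $\rho\mu_{c,p}/c!$ per unit time. This is at most $\beta_c/c!$ times the measure $\rho F_e^{\otimes c}$ seen by arrivals in the vacation model with unlimited room. From the arrival of a waiting customer until its service starts, the two models evolve in the same way.

In the vacation model, a service never starts at a ladder epoch. By Theorem~\ref{t:small}, the residuals of the other servers at the service starts of server $i$ have mean measure at most $\rho F_e^{\otimes(c-1)}$ per unit time. There are $c$ servers and at most $(c-1)!$ tuples at each start. So delayed customers contribute at most $\rho\beta_cF_e^{\otimes(j-1)}$ to $\Gamma$, and $\Gamma\le\beta_jF_e^{\otimes(j-1)}$.

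Classify the $j$-tuples in progress at time $0$ by their most recent start. This shows that $\mu_{j,p+1}$ is at most the image of $\Gamma$ under the following positive linear map. Insert a new service time in one of the $j$ positions, subtract $t$ from all coordinates, keep the result if all coordinates are positive, and integrate over $t>0$. The map takes $F_e^{\otimes(j-1)}$ to $F_e^{\otimes j}$, because
\[
 \sum_{i=1}^j\int_0^\infty\Fb(x_i+t)\prod_{l\ne i}\Fe(x_l+t)\,dt=\prod_{l=1}^j\Fe(x_l).
\]
This completes the induction. Letting $p\to\infty$, we see that on $\{Q\ge c\}$ the randomly labeled residual vector has law at most $(\beta_c/c!)F_e^{\otimes c}$.

\emph{Step 3.} For $K=0$, Step~2 already gives the second inequality in \eqref{two}. For $K\ge1$, let $G(r)$ be the mean time, under $P_r$, that $Z$ spends at level $K-1$ before it becomes negative. This is the mean time that a customer who sees residuals $r$ on arrival spends in position $K$ from the top of the stack. At least $K$ customers are waiting exactly when that position is occupied. Little's formula, applied in both models, gives
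\[
 P(Q\ge c+K)\le\frac{\beta_c}{c!}\,\rho E[G(R)]=\frac{\beta_c}{c!}\,q_K . \qedhere
\]
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{t:main}
For every $c\ge1$ there are constants $0<\kappa_c\le C_c<\infty$ such that the following holds for every $\rho\in(0,c)$.
\begin{description}
\item[(i)] For every service distribution on $(0,\infty)$ with finite mean and every $N\ge c$, the M/G/c/N queue with offered load $\rho$ satisfies
\[
 \kappa_c\,\Delta(\rho)\,P(Q\ge N)\le\Pl(N)\le P(Q\ge N).
\]
\item[(ii)] With the infimum taken over $N\ge c$ and over mixtures $F$ of two exponential distributions, at offered load $\rho$,
\[
 \inf_{F,N}\frac{\Pl(N)}{P(Q\ge N)}\le C_c\,\Delta(\rho).
\]
\end{description}
\end{theorem}

\begin{proof}
(i) The upper bound is in \eqref{upper}. For $\rho<1/3$, the lower bound follows from Theorem~\ref{t:light}, since $\Delta(\rho)\le1$. For $\rho\ge1/3$ we have
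\begin{equation}\label{chain}
 \Pl(c+K)\ge\kappa\,\ell_{(K-n)^+}\ge\kappa\,\Delta(\rho)\,q_K\ge\kappa\,\Delta(\rho)\,P(Q\ge c+K).
\end{equation}
The first inequality is Theorem~\ref{t:transfer}, and the last is \eqref{upper}. The middle one is trivial at integer loads. For $\rho<1$ it follows from Theorem~\ref{t:small}. Otherwise it follows from Theorem~\ref{t:vac}, since $\delta(1-\delta)\ge\Delta(\rho)/2$.

(ii) Let $p_0\le1/2$ be a small constant depending only on $c$. The ratio never exceeds one, so we may assume that $\Delta(\rho)\le p_0$. Let $m_0\in\{1,\dots,c\}$ be an integer nearest to $\rho$. Fix $p>0$ with $\Delta(\rho)\le p\le p_0$, and put $K=\lceil1/p\rceil$. Let the service time be exponential with mean $p/\omega$ with probability $\omega$, and exponential with mean $(1-p)/(1-\omega)$ otherwise. Its mean is one.

Let $\omega\to0$. On bounded time intervals, the stationary netput converges in total variation to the following process $Z^*$. Each server is independently absent with probability $p$, and otherwise has Poisson epochs of rate $1/(1-p)$. Let $X$ be the number of servers present. Given $X=j$, the process $Z^*$ is a simple random walk. It leaves $\{0,\dots,K-1\}$ in finite time, and does so at $K$ with probability
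\[
 \frac1{1+x_j+\dots+x_j^K},\qquad x_j=\frac j{\rho(1-p)}.
\]
For $j=m_0$ we have $x_j\ge1-p$, and this probability is at most $2p$. For $j>m_0$ we have $x_j\ge1+1/(2c+1)$, and it is at most $x_j^{-K}\le Cp^c$. Moreover, $P(X=m_0)\le Cp^{c-m_0}$ and $P(X<m_0)\le Cp^{c-m_0+1}$. By \eqref{upper},
\[
 \limsup_{\omega\to0}\Pl(c+K)\le\lim_{\omega\to0}\ell_K\le Cp^{c-m_0+1}.
\]

On the other hand, given $X=m_0$, the variable $Z^*(p^{-2})$ is a difference of two independent Poisson variables. Its mean is at least $-(2c+1)/p$ and its variance is at least $p^{-2}$. By the Berry--Esseen theorem, it is at least $K$ with probability at least $\kappa$, provided that $p_0$ is small enough. Since $\rho\ge1/2$ and $P(X=m_0)\ge\kappa p^{c-m_0}$, the lower bound in Theorem~\ref{a:GG}(ii) gives
\[
 \liminf_{\omega\to0}P(Q\ge c+K)\ge\kappa p^{c-m_0}.
\]
So the infimum is at most $Cp$. Take $p=\Delta(\rho)$ if this is positive, and let $p\to0$ otherwise.
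\end{proof}

\begin{remark}
(a) The approximation obtained from \eqref{single} by writing $\rho/c$ for $\rho$ lies between $(1-\rho/c)P(Q\ge N)$ and $P(Q\ge N)$. At a non-integer load, it is therefore accurate within a factor depending only on $c$ and $\rho$. At each of the loads $1,\dots,c-1$, it can overestimate the loss probability by an arbitrarily large factor.
(b) For fixed $F$ and non-integer $\rho<c$, the sequences $\Pl(N)$ and $P(Q\ge N)$ have the same order as $N\to\infty$. No regular variation, Cram\'er or analyticity condition is needed.
(c) By \eqref{upper} and \eqref{chain}, $\kappa\Delta(\rho)q_K\le P(Q\ge c+K)\le q_K$ for $1/3\le\rho<c$. So at such non-integer loads, the upper bound of \cite{GG} is sharp up to a factor independent of $F$ and $K$.
\end{remark}

\section{Conclusions}

For a stable M/G/c/N queue, the factor $1-\rho$ that relates loss to overflow for one server is replaced by the distance from the offered load to the nearest positive integer. Up to constants depending on $c$, this is the exact worst case over service distributions and buffer sizes.

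The constant $\kappa_c$ produced by the proof is very small and deteriorates rapidly with $c$, so \eqref{main} is a structural statement and not a numerical approximation. We have not determined the best constant or its order in $c$. The proof also uses Poisson arrivals throughout, and the only vacations considered are those distributed as a service time.

\appendix
\section{Appendix}

The first theorem is taken from Lemma~2 and Theorems~3 and~4 of \cite{GG}, specialized to our setting.

\begin{theorem}\label{a:GG}
(i) Consider two first come first served queues with $c$ servers and unlimited room, both initially empty. Suppose that the customers of the first, with their arrival and service times, form a subsequence of those of the second. Then the first queue never holds more customers than the second.

(ii) Let $\rho<c$, let $\Pi$ be a Poisson variable with mean $\rho$, and let $Z$ be the stationary netput of Section~2. For every integer $K\ge1$,
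\[
 P(\Pi\ge c)\,\sup_{t\ge0}P(Z(t)\ge K)\le P(Q\ge c+K)\le P\Big(\sup_{t\ge0}Z(t)\ge K\Big).
\]
\end{theorem}

Part (i) applies to a finite queue by taking its admitted customers as the subsequence. The next result is Doob's inequality for the reverse martingale of averages.

\begin{theorem}\label{a:max}
Let $x>0$. If $\xi_1,\xi_2,\dots$ are i.i.d.\ and nonnegative, then
\[
 P(\xi_1+\dots+\xi_p>xp\text{ for some }p\ge1)\le E[\xi_1]/x .
\]
If $A$ is a Poisson process of rate $\rho$, then $P(A(s)>xs\text{ for some }s>0)\le\rho/x$.
\end{theorem}

For the last two theorems, see \cite{Har} and Theorems~20.4 and~4.4 of \cite{LP}.

\begin{theorem}\label{a:harris}
Let $\mathcal E_1,\dots,\mathcal E_j$ be events determined by countably many independent real variables. Suppose that in each variable they are all monotone in the same direction. Then $P(\bigcap_i\mathcal E_i)\ge\prod_iP(\mathcal E_i)$. The same holds for events that are determined by a Poisson process and are preserved by the removal of points.
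\end{theorem}

\begin{theorem}\label{a:mecke}
Let $\Phi$ be a Poisson process with $\sigma$-finite intensity measure $\nu$, and let $g\ge0$ be measurable. Summing over ordered tuples of distinct points of $\Phi$,
\[
 E\sum g(x_1,\dots,x_j,\Phi)=\int E\big[g(x_1,\dots,x_j,\Phi+\delta_{x_1}+\dots+\delta_{x_j})\big]\,\nu(dx_1)\cdots\nu(dx_j),
\]
where $\delta_x$ is the unit mass at $x$.
\end{theorem}

\end{document}
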